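# How Much Can Identity Vines Learn? One Bit for Every Possible Vine

Claude

*Autonomous unpublished manuscript*

## Abstract

An identity skip connection, or *vine*, has no parameter, and it contributes a factor of one to the covering bound of He, Liu and Tao. Its position must still be chosen. We determine, with the leading constant, the capacity of a network in which these positions are the only thing that is learned. Freeze a ReLU chain of depth $L$ and any fixed width $d\ge2$ at random weights, and allow $k$ identity vines, where $k$ grows faster than every power of $\log L$. Almost surely, the VC dimension, the logarithm of the covering number and the memorization capacity on separated data all equal
$$(1+o(1))\min\{k\log_2L,\ \log_2(\text{number of wirings})\}.$$
In particular, each of the $2L^2+L$ possible vines stores one bit asymptotically. The same hypothesis space is an asymptotically optimal cover of the Hölder ball of every order. For example, its worst-case error on $1$-Lipschitz functions of one variable is $(1+o(1))/(2L^2)$.

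## 1 Introduction

Identity connections have been a standard part of deep networks since ResNet [12]. He, Liu and Tao [11] describe such a network as a chain, the *stem*, with *vines* attached. Their covering bound is a product over these parts. An identity vine has nothing to tune, so its factor is one. They infer that such vines should not affect the hypothesis complexity, and they leave the interaction between stem and vines open.

That analysis fixes the vines before the data are seen. In architecture search, skip connections are selected using the data [23]. This suggests a question: *if the stem is frozen, how much can be learned by deciding where to attach identity vines?*

Counting wirings gives an upper bound, but there are reasons to expect it to be loose. A vine cannot scale, subtract or select a coordinate. The stem cannot be cut. Whatever a vine delivers is passed on through uncontrolled matrices and through every later vine.

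We show that the counting bound is nevertheless asymptotically exact once there are about as many vines as layers. It remains exact when a constant fraction of all possible vines is present. For polynomially fewer vines than layers it is no longer exact, and we find the correct value there too. The approximation error on Hölder balls also meets its information-theoretic limit, including the constant. The consequence for learning is as follows.

> *A generalization bound must pay for identity vines that were selected from data, and no penalty on the weights can do so.*

Section 2 discusses earlier work, Section 3 collects standard tools, and Section 4 defines the model. Section 5 states the results, Section 6 proves them, and Section 7 gives limitations and open problems.

## 2 Related Works

Bartlett et al. [1] bound the covering numbers of chains by norms of the weights. He et al. [11], Graf et al. [10] and Gonon et al. [9] give norm-based bounds that allow skip connections. In these works the graph is fixed and the weights vary. We study the reverse situation.

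Gaier and Ha [5] show experimentally that searching over architectures can replace weight training on some tasks. Malach et al. [15] and Pensia et al. [16] prove that pruning a wide random network can approximate a target network. Giannou et al. [7] obtain a related result by tuning only normalization layers. These methods act on individual weights or coordinates, whereas a vine can only add one whole layer to another.

Vardi et al. [19] memorize $m$ polynomially separated points at constant width and depth $O(\sqrt{m\log m})$, using designed weights. Yang and Yang [20] refine the trade-off between width and depth. We obtain depth $(1+o(1))\sqrt{m/2}$ without choosing any weight. This comparison concerns depth and neurons, since our networks have more edges.

Yarotsky [22] and Siegel [17] show that trained ReLU networks of fixed width approximate functions of smoothness $r$ in $D$ variables at the optimal order $L^{-2r/D}$. Cheng et al. [3] match the order of the metric entropy in bit complexity. We attain the order $L^{-2r/D}$ at width $D+1$ with frozen weights, and we match the metric entropy with constant one.

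Our proofs adapt several known ideas: bit extraction [2], Lupanov's local coding [14], retrieval by random linear systems [4], and Gelfand–Pinsker coding against interference known only to the encoder [6]. The main new step is the dense table in Section 6.5, which makes almost every possible vine readable despite the interference from the others.

## 3 Preliminary

Logarithms are to base 2. The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm, $\sigma$ is the ReLU, $\mathbf 1$ is the all-ones vector, and $[\cdot]$ is an indicator. Asymptotics refer to $L\to\infty$. Implied constants may depend on fixed parameters, but never on the data or the target function. Throughout,
$$g=\lceil\log^2L\rceil .$$

A quantity is *polylog* if it is at most $(\log L)^{O(1)}$. It is *moderate* if its magnitude is at most $2^{\mathrm{polylog}}$. A *circuit* is an ordinary feedforward ReLU network with polylog many units and freely chosen moderate weights and biases. Its Lipschitz constant is moderate.

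**Lemma 1** (standard; see [2, 18, 21]). *Circuits can:*

1. *exactly evaluate Boolean circuits of polylog size, take maxima, and multiply a moderate number by a bit;*
2. *output the binary digits of $\lfloor y\rfloor$ when $y\ge0$ and both $y$ and $1/\mathrm{dist}(y,\mathbb Z)$ are moderate;*
3. *compute $\mathrm{dist}(y,\mathbb Z)$ for moderate $y$;*
4. *multiply two moderate numbers to any prescribed accuracy $2^{-\mathrm{polylog}}$.*

For $r>0$ put $r_0=\lceil r\rceil-1$. The Hölder ball $\mathcal F_r$ consists of the functions $f\in C^{r_0}([0,1]^D)$ such that $|\partial^\nu f(0)|\le1$ for $|\nu|\le r_0$ and
$$|\partial^\nu f(\xi)-\partial^\nu f(\xi')|\le\|\xi-\xi'\|^{r-r_0}\quad\text{for }|\nu|=r_0 .$$
Let $\mathcal N(\mathcal F,\varepsilon)$ be the covering number in the uniform norm, with arbitrary centres.

**Lemma 2** (Kolmogorov and Tikhomirov [13]). *We have $\log\mathcal N(\mathcal F_r,\varepsilon)=\Theta(\varepsilon^{-D/r})$, so*
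$$\kappa=\liminf_{\varepsilon\to0}\ \varepsilon^{D/r}\log\mathcal N(\mathcal F_r,\varepsilon)$$
*is positive and finite. If $D=r=1$, then $\kappa=1$.*

## 4 Frozen-Stem Framework

Fix integers $d>D\ge1$, a number $\tau>0$, and any bounded sequence of $d\times d$ reference matrices $M_l$. The stem has weights
$$A_l=M_l+\tau G_l ,$$
where all entries of all $G_l$ are independent standard Gaussians. The choice $M_l=0$ gives the usual random initialization.

The stem of depth $L$ has vertices $h_0,z_1,h_1,\dots,z_L,h_L$, in this order. We use the same symbol for a vertex and its value. An identity vine is a pair consisting of a vertex and a later vertex, so there are
$$N=\binom{2L+1}{2}=2L^2+L$$
possible vines. A *wiring* $V$ is a set of vines. On input $\xi\in[0,1]^D$, put $h_0=(1,\xi,0,\dots,0)$ and
$$z_l=A_lh_{l-1}+\sum_{(u,z_l)\in V}u,\qquad h_l=\sigma(z_l)+\sum_{(u,h_l)\in V}u .$$
The output $F_V(\xi)$ is the first coordinate of $h_L$. The hypothesis space is
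$$\mathcal H_{L,k}=\{F_V:|V|\le k\}.$$

A budget $k=k(L)\le N$ is *admissible* if it grows faster than every power of $\log L$. Define
$$C=C(L,k)=\min\Big\{k\log L,\ \log\sum_{i\le k}\binom Ni\Big\}.$$
Standard binomial estimates give three regimes, where $\mathrm{Ent}$ is the binary entropy.

| Regime | Budget | $C$, up to a factor $1+o(1)$ |
|---|---|---|
| sparse | $k\le L/g^2$ | $k\log L$ |
| intermediate | $k\ge L/g^2$ and $k=o(L^2)$ | $k\log(L^2/k)$ |
| dense | $k/N\to\rho>0$ | $2L^2\,\mathrm{Ent}(\min\{\rho,1/2\})$ |

## 5 Capacity Bounds

The results below hold on a single event of probability one, for all admissible budgets.

### 5.1 Covering Bound for Wirings

**Theorem 1** (Capacity of Identity Vines).

1. *We have $\log|\mathcal H_{L,k}|\le(1+o(1))C$.*
2. *Fix $\eta\in(0,1)$ and $c>0$, and let $L$ be sufficiently large. For any $m\le(1-\eta)C$ points $\xi_i\in[0,1]^D$ at pairwise distance at least $L^{-c}$, and any labels $y_i\in\{-1,1\}$, some $F\in\mathcal H_{L,k}$ satisfies $|F(\xi_i)-y_i|\le1/L$ for all $i$.*

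*Consequently, the VC dimension of $\mathcal H_{L,k}$ is $(1+o(1))C$, and so is $\log\mathcal N(\mathcal H_{L,k},\varepsilon)$ for each fixed $\varepsilon\in(0,1)$.*

When $k=\Theta(L)$, as in ResNet, each vine is worth $\log L$ bits. When $k=N$, the capacity is $(2+o(1))L^2$. When $k=L^a$ with $0<a<1$, naming a wiring takes about $(2-a)k\log L$ bits, but only $k\log L$ of them affect the function.

**Remark 1.** Training all the weights as well would increase the VC dimension of $\mathcal H_{L,N}$ by at most a factor $O(d^3)$. For one wiring, the sign of the output is determined by $(dL+1)2^{dL}$ polynomial inequalities of degree at most $L+1$, with $d^2L$ parameters. The bound of Goldberg and Jerrum [8] then gives VC dimension $O(d^3L^2)$. By Sauer's lemma, this order survives the union over $2^N$ wirings.

### 5.2 Approximation Bound

**Theorem 2** (Wirings Form an Optimal Cover). *For every $r>0$,*
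$$\sup_{f\in\mathcal F_r}\ \min_{F\in\mathcal H_{L,k}}\|f-F\|_\infty=(1+o(1))\Big(\frac{\kappa}{C}\Big)^{r/D}.$$

By the definition of $\kappa$, no family with the same number of functions has an asymptotically smaller error.

### 5.3 Generalization Bound

**Corollary 1.** *For any distribution, with probability at least $1-\delta$ over $n$ independent examples, every $F\in\mathcal H_{L,k}$ satisfies*
$$\Pr\{yF(\xi)\le0\}\le\frac1n\sum_{i=1}^n[y_iF(\xi_i)\le0]+\sqrt{\frac{(1+o(1))C\ln2+\ln(1/\delta)}{2n}} .$$
*Conversely, let $\xi$ be uniform, let the labels be independent fair signs, and let $n\le(1-\eta)C$ for a fixed $\eta>0$. With probability $1-o(1)$, some $F\in\mathcal H_{L,k}$ has training error zero and test error at least $1/2$.*

The first claim follows from Theorem 1(1), Hoeffding's inequality and a union bound. For the second, the sample is $L^{-5}$-separated with probability at least $1-n^2L^{-5}$, so Theorem 1(2) applies.

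### 5.4 Practical Implementation

All members of $\mathcal H_{L,k}$ have the same weights, so weight decay assigns them the same penalty. Moreover, $C$ does not depend on $\tau$: making the weights small does not reduce the asymptotic capacity. A search over skip connections therefore needs a penalty that depends on the wiring. If that penalty uses only the number of vines, $C(L,k)$ is the correct complexity term.

## 6 Proofs

We first establish two properties of the stem and prove the upper bound. We then show that a negligible number of vines can run a circuit, and that the remaining vines can hold a table. Both theorems follow by filling such tables.

### 6.1 Properties of the Random Stem

**Lemma 3.** *Let $U,U'$ be nonempty open sets of matrices. There is a constant $c$ such that, almost surely for large $L$, every interval of at least $c\log L$ layers among the first $L$ contains layers $l,l+1$ with $A_l\in U$ and $A_{l+1}\in U'$. Also $\|A_l\|\le g$ for all $l\le L$.*

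*Proof.* Disjoint pairs of layers succeed independently, with probabilities bounded below. For large $c$, the probability that some interval fails is at most $L^{-2}$. Gaussian tails give the same bound for the norms. Apply the Borel–Cantelli lemma. ∎

We use Lemma 3 for finitely many pairs $U,U'$.

**Lemma 4.** *For each $L$, fix a family of at most $2^{5g^2}$ polynomials in the entries of the weights. Suppose they have integer coefficients, total degree at most $3g$, and degree at most one in each entry. Almost surely for large $L$, the values of any two distinct members differ by at least $\delta_L=2^{-33g^3}$.*

*Proof.* Let $f_0$ be the difference of two members, and let $x_1\cdots x_j$ be one of its monomials of highest degree. Put $f_i=\partial f_{i-1}/\partial x_i$. Then $f_j$ is a nonzero integer. Since $f_{i-1}$ is affine in $x_i$ with slope $f_i$, conditioning on the other entries gives
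$$\Pr\{|f_{i-1}|<u|f_i|\}\le u/\tau .$$
Taking $u=2^{-11g^2}$ yields $\Pr\{|f_0|<\delta_L\}\le3gu/\tau$. After multiplication by the number of pairs, at most $2^{10g^2}$, this is summable in $L$. ∎

We use Lemma 4 once, for all polynomials of the forms (2), (3) and (5) below, over all possible positions of the layers involved. There are at most $2L^g+L^22^{4g^2}$ of them, and this family depends on neither $k$ nor the data. From now on the stem is fixed and satisfies both lemmas.

### 6.2 Proof of the Upper Bound

Call a layer $l\ge2$ *dead* if all entries of $A_l$ are negative and no vine ends at $h_{l-1}$ or $z_l$. In that case $h_{l-1}\ge0$, so $\sigma(z_l)=0$.

*Proof of Theorem 1(1).* The number of wirings bounds $|\mathcal H_{L,k}|$. It remains to prove the bound $(1+o(1))k\log L$. For $k\ge L$ it follows from $\sum_{i\le k}\binom Ni\le(eN/k)^k$, so assume $k<L$.

Represent each function by a wiring with as few vines as possible. Mark $h_0$, $h_L$ and all endpoints of vines. By Lemma 3, there is $\lambda=O(\log L)$ such that any $\lambda$ consecutive unmarked vertices contain a dead layer. Split the marks into clusters at the gaps containing at least $\lambda$ vertices. The stem carries zero into every cluster after the first.

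Every cluster other than the first and last must contain a vertex where a vine ends. Otherwise it would be identically zero, and the vines starting in it could be deleted. Hence there are at most $k+2$ clusters.

There are at most $(e(2L+1)/(k+2))^{k+2}$ choices for the first marks of the clusters. There are at most $(\lambda+2)^{2k+2}$ choices for the gaps inside them. Given the marks, there are at most $(e(2k+2)^2/k)^k$ choices for the vines. The logarithm of the product is at most
$$k\log L+O(k\log\log L+\log L).\qquad∎$$

### 6.3 Running Circuits on the Stem

A *program* is a wiring with two extra privileges.

- A layer may be declared *closed*. Then $\sigma(z_l)$ is replaced by zero, and no vine may touch $z_l$.
- A bounded number of intervals of $\lceil\sqrt L\rceil$ layers, called *stages*, may be replaced by circuits. A stage reads $h_0$ and polylog many other earlier vertices. It has polylog many output vectors, from which vines may start.

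The first $\lceil\sqrt L\rceil$ layers are reserved. They pass zero along the stem, as does each stage. Every other component below occupies its own interval of layers and ends with a closed layer. Thus the stem carries zero between components.

The *cost* of a program is its number of vines plus its number of closed layers that are not dead. Its *depth* is the greatest length of a directed path from $h_0$ that avoids the reserved layers and closed nonlinearities, with a stage counted as one step.

The basic component is a *cell*: three layers $l,l+1,l+2$, of which the last is closed. If vines with sum $y$ end at $h_l$, the cell provides $y$ at $h_l$ and $A_{l+1}y$ at $z_{l+1}$. If they end at $z_{l+1}$ instead, it provides $\sigma(y)$ at $h_{l+1}$.

**Lemma 5.** *In a program of polylog depth, all values and their Lipschitz constants in $\xi$ are moderate. For every fixed $c$, the output is uniformly within $L^{-c}$ of some $F_V$ with $|V|\le\mathrm{cost}+\mathrm{polylog}$.*

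*Proof.* A vertex has at most $2L+1$ inputs, and $\|A_l\|\le g$. So each step, including a stage, amplifies values and perturbations by a moderate factor. This proves the first claim.

*Replacing stages by cells.* Let $\|T_0\|\le1$, and let $y_0$ be an available vertex. Apply Lemma 3 to a finite net of the unit ball of matrices. It shows that, within the next $O(\log L)$ layers, we can place a cell whose matrix is within $1/8$ of any prescribed point of that ball. Successively choose cells with matrices $P_j,Q_j$ satisfying
$$\|P_j-T_j\|\le\tfrac18,\qquad\|Q_j-\tfrac38I\|\le\tfrac18,$$
and put $y_{j+1}=Q_jy_j$ and $T_{j+1}=(T_j-P_j)Q_j^{-1}$. Then $\|Q_j\|\le1/2$, $\|Q_j^{-1}\|\le4$ and $\|T_{j+1}\|\le1/2$. Since $T_jy_j=P_jy_j+T_{j+1}y_{j+1}$,
$$\Big\|T_0y_0-\sum_{j<n}P_jy_j\Big\|\le2^{-n}\|y_0\| .$$

Copying a vertex and adding the copy doubles it. Hence cells can apply any moderate matrix approximately. Store a scalar $u$ as $ue_1$, and obtain constants from $e_1e_1^{\mathsf T}h_0=e_1$. In this way cells simulate every circuit. The errors are amplified by a moderate factor that does not depend on $n$, so a polylog $n$ gives final error at most $L^{-c}$. This uses polylog many vines and layers.

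*Closing layers by vines.* In the reserved interval, find consecutive layers $l,l+1$ with $l=O(\log L)$ and all entries below $-1$. Add a vine from $h_0$ to $h_l$. Then $h_l=h_0$ and $z_{l+1}\le-\mathbf 1$. Join every pair among $z_{l+1},\dots,z_{l+b+2}$. By induction these vertices are negative, their ReLUs vanish, and
$$z_{l+b+2}=2^bz_{l+1}\le-2^b\mathbf 1 .$$
Choose a polylog $b$ such that $2^b$ exceeds all values in the program obtained above. Add a vine from $z_{l+b+2}$ to the pre-activation of every closed layer that is not dead. Each closed ReLU now outputs exactly zero. ∎

We also need addressing. Suppose a stage knows an address $a$ of $O(\log L)$ bits. Let it output the vectors $-K_0[a_i\ne0]\mathbf 1$ and $-K_0[a_i\ne1]\mathbf 1$ for every position $i$, where $K_0$ is a sufficiently large moderate number. For a fixed string $j$, one cell then computes
$$\sigma\Big(y-K_0\sum_i[a_i\ne j_i]\mathbf 1\Big)=[a=j]\,\sigma(y).$$
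We call this cell a *gate*. Apart from the vines supplying $y$, it costs $O(\log L)$.

To *read* one of many signals $y_j$, pass each $y_j+K_0\mathbf 1/2$ through its own gate and add the results in one cell. The next stage subtracts the offset and obtains $y_a$.

A constant vector $y=y^+-y^-$ with $y^\pm\ge0$ can be gated using $O(\log L)$ cells, because
$$[a=j]y=[a=j]y^++\sum_i[a\text{ first differs from }j\text{ at position }i]\,y^--y^- .\tag{1}$$
Each indicator on the right prescribes a prefix of $a$, so it is computed by a gate.

### 6.4 Turning Real Numbers into Words

Given a *hash* $(\theta,\phi)$, say that $y\in\mathbb R$ *spells* the word $\omega\in\{0,\dots,2^w-1\}$ if
$$(\theta y+\phi)\bmod1\in2^{-w}\big[\omega+\tfrac14,\ \omega+\tfrac34\big].$$
If $w$ is polylog and $\theta,y$ are moderate, a circuit recovers $\omega$ from $y$. It applies Lemma 1(2) to $2^w(\theta y+\phi)$ plus a suitable multiple of $2^w$.

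**Lemma 6.** *Let $L>12$. Suppose we are given at most $L^2$ pairs $(Y_j,\omega_j)$, where $\omega_j$ is a word and $Y_j\subset\mathbb R$ is a finite $\delta_L$-separated set with $|Y_j|\ge L^32^w$. Put $\mu_j=2^{-w-1}|Y_j|$. There is a hash with $0\le\theta\le L^3/\delta_L$ such that, for every $j$, between $\mu_j/2$ and $3\mu_j/2$ elements of $Y_j$ spell $\omega_j$.*

*Proof.* Choose $\theta\in[0,L^3/\delta_L]$ and $\phi\in[0,1]$ independently and uniformly. The $j$th count has mean $\mu_j$. For distinct $y,y'\in Y_j$, the variable $\theta(y-y')\bmod1$ has density at most $1+L^{-3}$ and is independent of $(\theta y+\phi)\bmod1$. So the variance of the count is at most $\mu_j+L^{-3}\mu_j^2$. By Chebyshev's inequality, each $j$ fails with probability at most $12L^{-3}$. A union bound completes the proof. ∎

### 6.5 Storing a Table in the Wiring

**Proposition 1.** *Fix $t,\eta\in(0,1)$, and let $s=o(g)$ be a positive integer. For large $L$, any list of $s$-bit records of total length at most $(1-\eta)t^2C$ can be stored in any interval of $\lfloor tL\rfloor$ layers lying between two stages. The resulting program maps the binary index of a record to that record. It has polylog depth and cost at most $t^2k$.*

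*Proof.* By passing to subsequences, we may assume that $k$ lies in one of the three regimes.

In each regime the table consists of words. Each word has an address and $\Omega$ *options*, where an option is a set of vines. Once an option has been chosen for each word, presenting an address returns a real number. We make this number spell the desired word of length
$$w=\lfloor\log\Omega-4\log L\rfloor .$$
We will always have $g\le w\le4g^2$, so packing whole records into words wastes a fraction $o(1)$. The two stages convert indices to addresses and unpack the words. It therefore suffices to store $(1-\eta/2-o(1))t^2C$ bits.

**(1) Sparse regime.** Take $W=\lfloor(1-\eta/2)t^2k/g\rfloor$ words. At the start of the interval, place gates that provide $[a=j]e_1$ for $j\le W$. At its end, place one adding cell.

A *relay* is a triple of layers $u-1,u,u+1$ such that $A_u$ is entrywise positive and $A_{u+1}$ is entrywise negative. A vine carrying $y\ge0$ into $h_{u-1}$ gives $h_u=A_uy\ge0$. Layer $u+1$ is dead, so closing it is free. By Lemma 3, the middle third of the interval contains $R$ disjoint relays, with $R$ at least a constant multiple of $L/\log L$.

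An option for word $j$ is a set of $g$ relays $u_1<\dots<u_g$. It uses $g+1$ vines to route the output of gate $j$ through these relays and into the adding cell. If different words use disjoint sets of relays, address $j$ returns
$$e_1^{\mathsf T}A_{u_g}\cdots A_{u_1}e_1 .\tag{2}$$
These polynomials are distinct, so their values are $\delta_L$-separated. Here $\Omega=\binom Rg$ and $w\sim g\log L$.

Apply Lemma 6 with the following sets for each word: the values of all options and, for each relay, the values of the $\Omega g/R\ge\Omega/L$ options containing it. Put $\mu=2^{-w-1}\Omega$ and choose the options one word at a time. At least $\mu/2$ options spell the current word. At most $k$ relays have been used, and they exclude at most $3k\mu g/(2R)=o(\mu)$ of these options. Hence a disjoint choice exists.

The cost is $W(g+O(\log L))\le t^2k$, and the table holds $Ww\sim(1-\eta/2)t^2k\log L$ bits.

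**(2) Intermediate regime.** Put
$$R=\Big\lfloor\min\Big\{\frac{tL}{10},\frac k{g^2}\Big\}\Big\rfloor,\qquad G=\Big\lfloor\frac{(1-\eta/2)t^2k}{Rg}\Big\rfloor,\qquad S=\Big\lfloor\frac RG\Big\rfloor .$$
Then $G\to\infty$. Whichever term attains the minimum, $\log(R^2/k)\sim\log(L^2/k)\to\infty$. Hence $\log(S/g)\sim\log(L^2/k)$.

Place $G$ gates providing $[a=i]e_1$. Let each gate feed its own group of $S$ multiplying cells, which provide vectors $[a=i]A_ue_1$. After these, place $R$ reading gates controlled by a second address $b$. This takes at most $9R+3\le\lfloor tL\rfloor$ layers.

There is one word for each pair $(a,b)$. An option joins a set $U$ of $g$ cells in group $a$ to reading gate $b$. The returned value is
$$\sum_{u\in U}(A_u)_{11}.\tag{3}$$
These polynomials are distinct, so Lemma 6 supplies a suitable option for every word. Here $\Omega=\binom Sg$ and $w\sim g\log(L^2/k)$.

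The cost is $GRg+O(R\log L)\le t^2k$, and the table holds $GRw\sim(1-\eta/2)t^2k\log(L^2/k)$ bits.

**(3) Dense regime.** Now almost every vertex must both send and receive data, so we can no longer isolate the data in cells.

*Layout.* Divide the interval into $R\sim tL/g$ *modules* of $g+O(\log L)$ layers each, followed by one adding cell. Take $R$ divisible by $g$, and group consecutive modules into $g$ equal *banks*.

A module begins with cells that provide three control vectors $\alpha,\beta,\gamma$. Next comes its *core*, consisting of consecutive stem vertices $H_0,Z_1,H_1,\dots,H_g,Z_{g+1}$, with stem matrices $B_1,\dots,B_{g+1}$. A closed layer and a reading gate for $Z_{g+1}$ follow.

Add the vine $\gamma\to H_0$. For $1\le j\le g$, add the vines $\alpha\to Z_j$, $Z_j\to H_j$ and $\beta\to H_j$, and call $Z_j$ and $H_j$ *ports*. Data vines run from ports to ports in later banks. If $\zeta_j$ and $\chi_j$ are the sums of the data arriving at $Z_j$ and $H_j$, then
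$$H_0=\gamma,\qquad Z_j=B_jH_{j-1}+\alpha+\zeta_j,\qquad H_j=\sigma(Z_j)+Z_j+\beta+\chi_j .\tag{4}$$
A path visits at most one core in each bank, so the depth is $O(g^2)$.

There is one word for each pair $(a,b)$ of modules with $a$ in an earlier bank than $b$. Fix $\rho_1<\min\{\rho,1/2\}$ such that
$$\mathrm{Ent}(\rho_1)\ge(1-\eta/2)\,\mathrm{Ent}(\min\{\rho,1/2\}).$$
An option is a set $U$ of $\lfloor4\rho_1g^2\rfloor$ of the $4g^2$ possible data vines from $a$ to $b$.

*Presenting an address.* Put $E=\mathrm{diag}(2,1,\dots,1)$, $v=(1,-1,\dots,-1)$ and $K=(2g)^g$. Using (1), arrange that at address $(a,b)$ the controls are
$$(\alpha,\beta,\gamma)=\begin{cases}(K\mathbf 1,\,-2K\mathbf 1,\,e_1)&\text{in module }a,\\ (K'v,\,-K'Ev,\,0)&\text{in module }b,\\ (0,0,0)&\text{elsewhere,}\end{cases}$$
where $K'$ is chosen below.

All cores in banks before that of $a$ are zero, and so are the other cores in its bank. In module $a$, induction in (4) gives
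$$Z_i=p_i+K\mathbf 1,\qquad H_i=2p_i,\qquad\text{where }p_i=2^{i-1}B^a_i\cdots B^a_1e_1 ,$$
because $\|p_i\|<K$.

The data arriving at $b$ are moderate, uniformly over all choices of options, and do not depend on $K'$. So the solution of the linear recursion
$$H_0=0,\qquad H_j=E(B^b_jH_{j-1}+\zeta_j)+\chi_j$$
has the same properties. Choose a moderate $K'$ exceeding every $\|B^b_jH_{j-1}+\zeta_j\|$. Then each $Z_j$ in module $b$ has the signs of $v$. Hence $\sigma(Z_j)+Z_j=EZ_j$, and (4) agrees with this recursion. The value read from $b$ is
$$e_1^{\mathsf T}Z_{g+1}=\sum_{j=1}^gq_j^{\mathsf T}(E\zeta_j+\chi_j),\qquad\text{where }q_j^{\mathsf T}=e_1^{\mathsf T}B^b_{g+1}(EB^b_g)\cdots(EB^b_{j+1}).$$

Write this value as $J_{ab}+\Lambda_{ab}(U)$. The term $J_{ab}$ comes from the banks strictly between $a$ and $b$. The direct contribution of $a$ is
$$\Lambda_{ab}(U)=\sum_{i,j=1}^gq_j^{\mathsf T}\Big[(U^{ZZ}_{ij}E+U^{ZH}_{ij}I)(p_i+K\mathbf 1)+2(U^{HZ}_{ij}E+U^{HH}_{ij}I)p_i\Big].\tag{5}$$
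Here $U^{ZH}_{ij}$ indicates the vine from $Z_i$ in $a$ to $H_j$ in $b$, and similarly for the other three symbols.

*Distinct options give distinct polynomials.* Take the part of (5) of degree $i\ge1$ in the matrices of $a$ and degree $g+1-j$ in those of $b$. It equals $q_j^{\mathsf T}\Gamma_{ij}p_i$, where
$$\Gamma_{ij}=(U^{ZZ}_{ij}+2U^{HZ}_{ij})E+(U^{ZH}_{ij}+2U^{HH}_{ij})I .$$
As the matrices vary, $p_i$ and $q_j$ range independently over $\mathbb R^d$. So the polynomial determines $\Gamma_{ij}$. Since $d\ge2$, the matrices $E$ and $I$ are linearly independent, and $\Gamma_{ij}$ determines all four bits. By Lemma 4, the values $\Lambda_{ab}(U)$ are $\delta_L$-separated.

*Coding against the interference.* Call the difference between the bank numbers of $a$ and $b$ the *span* of the word. The number $J_{ab}$ depends only on the options of words $(a,c)$, $(c,c')$ and $(c,b)$, with $c,c'$ in intermediate banks. All these words have smaller span.

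Choose the options in order of increasing span. When a span is reached, its numbers $J_{ab}$ are already fixed, and later choices do not change them. Apply Lemma 6 to the translated sets $\{J_{ab}+\Lambda_{ab}(U)\}_U$. This gives one hash for the span and a suitable option for each of its words. The final stage holds the $g-1$ hashes and selects one according to the address. It never needs to know $J_{ab}$.

*Counting.* There are $\binom g2(R/g)^2\sim t^2L^2/(2g^2)$ words, each of length $w\sim4g^2\mathrm{Ent}(\rho_1)$. They hold $(2+o(1))t^2L^2\mathrm{Ent}(\rho_1)$ bits, as required. The cost is $(2+o(1))\rho_1t^2L^2+O(L)\le t^2k$. ∎

### 6.6 Proof of the Memorization Bound

*Proof of Theorem 1(2).* Take a grid of mesh $L^{-c}/2$. By the pigeonhole principle, it can be shifted in each coordinate so that every $\xi_i$ is at distance at least $L^{-c}/(4m)$ from its hyperplanes. By Lemma 1, a circuit maps the points to the indices of their grid cubes. These are distinct keys of $O(\log L)$ bits.

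Put $\epsilon=\eta/8$, $s=\lceil\log^{3/2}L\rceil$ and $B=\lfloor(1-\epsilon)^3C/s\rfloor$. Regard the keys as elements of $\mathbb F_{2^s}$. Draw independent uniform polynomials $\pi,\pi'$ of degree less than $s$ over this field. The values of each polynomial at any $s$ distinct keys are independent and uniform. Assign to a key $x$ the bucket $\pi(x)\bmod B$, reading $\pi(x)$ as an integer, and the vector $\pi'(x)\in\mathbb F_2^s$.

The load $X$ of a bucket has mean at most $m(1/B+2^{-s})\le(1-4\epsilon)s$. Markov's inequality for its factorial moment of order $\lfloor\epsilon s\rfloor$ gives
$$\Pr\{X\ge(1-\epsilon)s\}\le\Big(\frac{1-4\epsilon}{1-2\epsilon}\Big)^{\lfloor\epsilon s\rfloor}.$$
If the load is smaller than $(1-\epsilon)s$, the vectors in the bucket are linearly dependent with probability at most $2^{-\epsilon s}$. Since $B\le3L^2$ and $s/\log L\to\infty$, some choice of $\pi,\pi'$ makes the vectors independent in every bucket.

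For each bucket, solve $\langle u,\pi'(x_i)\rangle=(1+y_i)/2$ over $\mathbb F_2$ for the keys $x_i$ in it, and take the solution $u$ as its record. Store the records by Proposition 1, with $t=1-\epsilon$ and slack $\epsilon$. The first stage computes the key and the bucket. The second computes the inner product and sends the label to $h_L$. Lemma 5 gives error at most $1/L$ using at most $t^2k+\mathrm{polylog}\le k$ vines.

For the final assertions of Theorem 1, take points spaced $L^{-3}$ apart on a line. They are shattered by $2^m$ functions at pairwise distance at least $2-2/L$. Part (1) gives the matching upper bounds. ∎

### 6.7 Proof of the Approximation Bound

*Proof of Theorem 2.* Fix $\eta\in(0,1)$. Choose a small constant $\varepsilon$ such that
$$\log\mathcal N(\mathcal F_r,\varepsilon)\le(\kappa+\eta)\varepsilon^{-D/r}.$$
Replace each centre of a minimal cover by the average of the upper and lower envelopes of the functions it covers. The new centre covers the same functions and is continuous, since $\mathcal F_r$ is equicontinuous. Approximate it within $\eta\varepsilon$ by a ReLU network. This gives a finite dictionary of networks, independent of $L$.

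*Local coding.* Divide $[0,1]^D$ into $n^D$ cubes, with $n\le L^{O(1)}$ chosen below. On the cube with lower corner $c$, write
$$n^rf(c+u/n)=P_c(u)+\psi_c(u),\qquad u\in[0,1]^D,$$
where $P_c$ is the Taylor polynomial of degree $r_0$ at $u=0$. Then $\psi_c\in\mathcal F_r$. Encode $\psi_c$ by its dictionary index. Round the coefficients of $P_c$ to multiples of a common step of order $\eta\varepsilon$, so that the error is at most $\eta\varepsilon$.

For an adjacent cube $c'=c+e_i/n$, the difference $P_{c'}(u)-P_c(u+e_i)$ is the Taylor polynomial of $\psi_c$ at $e_i$. Its coefficients are $O(1)$. Integer shifts preserve the rounding lattice, so either rounded polynomial determines the other given $O(\log(1/(\eta\varepsilon)))$ further bits. We may assume that $\varepsilon$ was chosen so small that this is at most $\eta\varepsilon^{-D/r}-1$.

Traversing a box of $b$ cubes along a path of adjacent cubes therefore gives a record of at most
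$$b(\kappa+2\eta)\varepsilon^{-D/r}+O(\log L)\tag{6}$$
bits. From this record, a circuit evaluates $f$ on any specified cube of the box with error at most $(1+3\eta)\varepsilon n^{-r}$. This allows $\eta\varepsilon n^{-r}$ for approximate multiplication.

*Storage.* Put $\mu=\lceil(\log L)^{3/(2D)}\rceil$, and let $n$ be the largest multiple of $\mu$ such that
$$n^D(\kappa+2\eta)\varepsilon^{-D/r}\le(1-\eta)^4C .\tag{7}$$
Admissibility gives $n/\mu\to\infty$, so (7) is asymptotically an equality.

Cut each axis alternately into intervals of $1$ and $\mu-1$ cubes. This produces $2^D$ types of boxes, with $(n/\mu)^D$ boxes of each type. We use one table for each type. By (6), every record has length $o(g)$.

The records of the type with only long sides have total length at most $(1-\eta)^3C$. Store them by Proposition 1 with $t=1-\eta$. Every other type needs $O((n/\mu)^D(\mu^{D-1}+\log L))=o(C)$ bits, and we store it with $t=\eta2^{-D}$. The values of $t$ sum to less than one, and so do their squares. Hence all tables and stages fit within $L$ layers and $k$ vines.

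Boxes of one type are at least $1/n$ apart. So, on their union, a circuit computes the index of the box containing $\xi$ exactly.

*Gluing.* Partition the cubes by their positions modulo $\mu$, and let $U_1,\dots,U_{\mu^D}$ be the unions of the closed cubes in each class. Each class occupies a fixed position in the boxes of one type. Reading each table once, the program therefore computes functions $f_i$ such that
$$|f_i-f|\le(1+3\eta)\varepsilon n^{-r}\quad\text{on }U_i .$$
By Lemma 5, they have a common moderate Lipschitz constant $\lambda$ on the whole domain.

Let $\Delta_i(\xi)$ be the $\ell_1$ distance from $\xi$ to $U_i$. It is a sum of univariate functions, each the maximum of zero, a shifted sawtooth and two affine functions. So a circuit computes it. Let the program output
$$\widetilde f=\max_i\,(f_i-\lambda'\Delta_i).$$
Choosing $i$ with $\xi\in U_i$ shows that $\widetilde f\ge f-(1+3\eta)\varepsilon n^{-r}$. For every $i$, comparison with a nearest point of $U_i$ gives
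$$f_i\le f+(1+3\eta)\varepsilon n^{-r}+\lambda\Delta_i+O\big(\Delta_i^{\min\{r,1\}}\big).$$
The last term is at most $\eta\varepsilon n^{-r}+n^{O(1)}\Delta_i$. A moderate $\lambda'$ therefore gives $\|\widetilde f-f\|_\infty\le(1+4\eta)\varepsilon n^{-r}$.

By Lemma 5 and (7), some $F\in\mathcal H_{L,k}$ has error at most
$$(1+5\eta)\varepsilon n^{-r}\sim(1+5\eta)\Big(\frac{\kappa+2\eta}{(1-\eta)^4C}\Big)^{r/D}.$$
Since $\eta$ is arbitrary, this proves the upper bound.

Finally, let $\mathcal E$ be the worst-case error, which we now know tends to zero. The space $\mathcal H_{L,k}$ is an $\mathcal E$-cover of $\mathcal F_r$. By Lemma 2 and Theorem 1(1),
$$(\kappa-o(1))\,\mathcal E^{-D/r}\le\log|\mathcal H_{L,k}|\le(1+o(1))C,$$
which is the matching lower bound. ∎

## 7 Conclusion and Future Work

We have determined the capacity and the approximation power of identity vines on a frozen random stem, with leading constants, for every admissible budget. Although these vines have no parameters, choosing them gives the same order of VC dimension in $L$ as training the whole network.

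The results are asymptotic at fixed width. The proof waits for matrices with special properties, so the depth at which it applies grows at least exponentially in $d^2$. The sparse upper bound relies on dead layers and may change when the width grows with the depth. The constructions also use activations as large as $2^{\mathrm{polylog}}$, and they do not give an efficient search algorithm. It remains open whether the same capacity can be reached with bounded activations, at depth polynomial in the width, or in polynomial time.
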